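\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}

\title{Sperner Set Coding for Multiple Descriptions Can Require Doubly Exponentially Many Codebooks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many codebooks the Sperner Set Coding (SSC) scheme of Shirani and Pradhan needs in the $l$-descriptions problem, when the codebooks may be selected for the source at hand. Let $m=\binom{l-1}{\lfloor l/2\rfloor}$. For every $l\ge3$ we construct a finite source and a rate-distortion vector which the single-letter SSC region reaches with $2^m+l-2$ codebooks, but not with fewer than $2^m-m-1$. We also bound the cost of using only $K$ codebooks, for problems in which each single-description decoder recovers a function of the source losslessly. The cost is measured by the excess of the sum-rate over the entropies of these functions. For our source, the restriction to $K$ codebooks multiplies the excess rate by at least $m/(6\log K+24)$. For every problem of this kind and every $K\ge4^l$, the factor is at most $1+8m\log l/\log K$. The term $\log l$ can be dropped when the other constrained decoders form an antichain, as they do in our example. In particular, $2^{O(l)}$ codebooks can lose a factor $\Omega(2^l/l^{3/2})$ in excess rate. The lower bounds allow arbitrary finite auxiliary random variables. They do not cover coding layers in which sums of codewords are decoded.
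\end{abstract}

\section{Introduction}

In multiple-descriptions (MD) source coding, an encoder maps a memoryless source to $l$ messages, and each subset of the messages must yield a reconstruction of prescribed quality. Inner bounds for this problem have grown largely by acquiring more codebooks. For two descriptions, Zhang and Berger \cite{ZB} added a common codebook to the scheme of El Gamal and Cover \cite{EGC}. Brolin, Chen and Liu \cite{BCL} recently gave a source for which this addition is needed and gives the optimal region, and another for which the resulting region is still not optimal. For more descriptions, Venkataramani, Kramer and Goyal \cite{VKG} used one common codebook and a refinement codebook for each decoder. Pradhan, Puri and Ramchandran \cite{PPR} brought in random binning. Combinatorial message sharing \cite{CMS} assigns a common codebook to every subset of the descriptions.

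The Sperner Set Coding (SSC) scheme of Shirani and Pradhan \cite{SP} goes further. It starts from one codebook for every set of \emph{decoders}, and then keeps only those indexed by Sperner families. It is also the base on which the coset code and quasi linear code regions \cite{SP,QLC} are built.

The size of the SSC scheme has remained unclear. The arXiv version of \cite{SP} describes the number of surviving codebooks as exponential in $l$. By a theorem of Kleitman \cite{Kleitman}, the number of Sperner families is in fact $2^{(1+o(1))\binom{l}{\lfloor l/2\rfloor}}$. This count does not say how many codebooks are needed, however. The non-redundancy argument of \cite[Lemma 3]{SP} uses a separate problem for each codebook, and \cite[Remark 3]{SP} points out that each example there uses only a few. A rate-distortion (RD) vector has just $2^l+l-1$ coordinates. One might therefore hope that exponentially many well-chosen codebooks suffice for any given source, at least approximately.

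We show that this is false. Let $m=\binom{l-1}{\lfloor l/2\rfloor}=\Theta(2^l/\sqrt l)$. In the first part of the paper we construct one source for which about $2^m$ codebooks are needed simultaneously. In this example each side decoder recovers a function of the source losslessly. We show that with $K$ codebooks, the rate spent beyond the entropies of these functions is $\Omega(m/\log K)$ times what the full scheme spends. In the second part we show that for $K\ge4^l$ no problem with such side decoders is worse, up to a factor $O(\log l)$. When the other constrained decoders form an antichain, the two bounds agree up to a constant. We know of no earlier lower bound of this kind for MD coding.

The closest earlier result comes from caching. The demands in our example follow decentralized coded caching \cite{MN}. Shanmugam et al.\ \cite{SJTLD} showed that, under random placement, clique-cover delivery needs a number of packets exponential in its coding gain. They approximately matched this bound by grouping the users, and our upper bound also uses grouping. The view of index coding as a rate-distortion problem with auxiliary variables is developed in \cite{UW}.

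Our converse has two further obstacles to overcome. First, the auxiliary variables may be noisy and dependent in any way, so there are no packets or cliques to count. We handle this with a weighted sum of the covering and packing bounds. Second, exponentially many decoders must obtain their side information from only $l$ descriptions, so each of them sees much of what the others see. We make this overlap useless by leakage-resilient secret sharing. Following Kumar, Meka and Sahai \cite{KMS}, we build it from the multiparty communication bound of Babai, Nisan and Szegedy \cite{BNS}.

Section \ref{sec:notation} fixes notation, and Section \ref{sec:prelim} recalls the problem and the SSC region. Section \ref{sec:lower} states the results and proves the lower bounds. Section \ref{sec:upper} proves the upper bound, and Section \ref{sec:conclusion} lists what remains open. The lemmas are proved in the appendix.

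\section{Definitions and Notation}
\label{sec:notation}

Sources and auxiliary random variables have finite alphabets. Logarithms are to base $2$, and $h_b$ is the binary entropy function. We write $[1,k]=\{1,\dots,k\}$. Sets of numbers are in sans-serif type and families of sets are in calligraphic type. For a set $\sT$ of indices, $U_\sT=(U_k)_{k\in\sT}$ and $s(\sT)=\sum_{k\in\sT}s_k$.

The set of descriptions is $\sL=[1,l]$, where $l\ge3$. A decoder is identified with the non-empty set $\sN\subseteq\sL$ of descriptions that it receives. It is a \emph{side decoder} if $|\sN|=1$ and a \emph{joint decoder} otherwise. A \emph{Sperner family}, or antichain, is a family in which no member contains another. Throughout,
\[
a=\lfloor l/2\rfloor,\qquad m=\binom{l-1}{a}.
\]
Note that $m\ge2$ and $\binom{l}{a}\le2m$.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Problem Statement}

An $l$-descriptions problem consists of a discrete memoryless source $X$ and, for each decoder $\sN$, a bounded distortion function $d_\sN$ and a target $D_\sN$. Decoder $\sN$ is \emph{unconstrained} if $d_\sN\equiv0$. The encoder maps $X^n$ to $l$ messages of rates $R_1,\dots,R_l$. The RD vector $(R_i,D_\sN)$ is achievable if, for large $n$, these rates and expected per-letter distortions can be met up to an arbitrarily small slack.

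\begin{Definition}
A problem has \emph{lossless side decoders} if, for each $i\in\sL$, decoder $\{i\}$ must reconstruct a function $Z_i$ of $X$, possibly constant, with Hamming distortion $0$. The distortion functions of the joint decoders are arbitrary. The problem is \emph{two-level} if, in addition, its constrained joint decoders form a Sperner family.
\end{Definition}

For two descriptions, side decoders of this kind were studied by Fu and Yeung \cite{FY}.

\subsection{Prior Works}

We state the SSC region in a form that displays the number of codebooks.

\begin{Definition}\label{def:scheme}
A \emph{scheme with $K$ codebooks} consists of random variables $U_1,\dots,U_K$ jointly distributed with $X$, non-empty Sperner families $\cM_1,\dots,\cM_K$ of decoders, non-negative numbers $s_k$ and $\rho_{k,i}$, and reconstruction functions $g_\sN$. Decoder $\sN$ decodes the codebooks in
\[
\sK_\sN=\{k:\ \sN\text{ contains a member of }\cM_k\}.
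\]
The following covering and packing bounds must hold:
\begin{align}
s(\sT)&\le H(U_\sT|X) &&\text{for all }\sT\subseteq[1,K],\label{eq:cov}\\
H(U_\sT|U_{\sK_\sN\setminus\sT})&\le\sum_{k\in\sT}\Big(s_k+\sum_{i\in\sN}\rho_{k,i}\Big) &&\text{for all }\sN\text{ and }\sT\subseteq\{k:\sN\in\cM_k\}.\label{eq:pack}
\end{align}
The scheme yields every RD vector with $R_i\ge\sum_k\rho_{k,i}$ and $D_\sN\ge\E\,d_\sN(X,g_\sN(U_{\sK_\sN}))$. We write $\mathcal{RD}_K$ for the closure of the set of vectors yielded by schemes with at most $K$ codebooks.
\end{Definition}

Codebook $k$ has rate $H(U_k)-s_k$, and description $i$ carries a bin index for it of rate $\rho_{k,i}$. Two codebooks with the same family can be merged by pairing their variables and adding their parameters. Each bound for the merged scheme is one of the original bounds. Hence $\mathcal{RD}_K$ is the same for all $K\ge K_0:=2^{2^l}$, and we call this region $\mathcal{RD}_{SSC}$.

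\begin{Theorem}[{\cite[Theorem 3]{SP}}]
Every vector in $\mathcal{RD}_{SSC}$ is achievable.
\end{Theorem}

\begin{Remark}
Definition \ref{def:scheme} is \cite[Definition 9]{SP} with the following conventions. The packing bound printed there sums over all descriptions that bin a codebook. We sum over those that decoder $\sN$ receives, as the decoding rule in \cite{SP} requires. We let $g_\sN$ use all decoded variables, as permitted by \cite[Lemma 2]{SP}. We also admit the family $\{\sL\}$, which \cite{SP} omits as redundant on the basis of \cite{Wang}.
\end{Remark}

\begin{Definition}
For a problem with lossless side decoders, the \emph{excess rate} of a rate vector is $\sum_{i\in\sL}(R_i-H(Z_i))$. Its infimum over $\mathcal{RD}_K$ at the target distortions is $\Delta_K$. Its infimum over $\mathcal{RD}_{SSC}$ is $\Delta_{SSC}$.
\end{Definition}

In $\Delta_K$, the $K$ families are optimized for the given problem together with the auxiliary variables.

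\section{A Source That Requires Many Codebooks}
\label{sec:lower}

\subsection{Main Results}

\begin{Theorem}\label{thm:lower}
Let $l\ge3$, let $q$ be a prime, and put $\Delta^*=\frac2m(1-2^{-m})\log q$. There is a two-level $l$-descriptions problem with lossless side decoders such that:
\begin{enumerate}
\item[(a)] $\Delta_K\le\Delta^*$ for $K\ge2^m+l-2$;
\item[(b)] $\Delta_K>\Delta^*$ for $K<2^m-m-1$;
\item[(c)] $\displaystyle\Delta_K\ge\frac{\log q}{3\log K+12}$ for every $K\ge1$.
\end{enumerate}
In particular, $\Delta_{SSC}>0$ and $\Delta_K/\Delta_{SSC}\ge m/(6\log K+24)$.
\end{Theorem}

\begin{Theorem}\label{thm:upper}
For every $l$-descriptions problem with lossless side decoders and every $K\ge4^l$,
\[
\Delta_K\le\Big(1+\frac{8m\log l}{\log K}\Big)\Delta_{SSC}.
\]
If the problem is two-level, then $\Delta_K\le(1+8m/\log K)\,\Delta_{SSC}$.
\end{Theorem}

The two theorems together give the worst-case cost of a limit on the number of codebooks.

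\begin{Corollary}
Let $4^l\le K\le2^m$. Over two-level problems with lossless side decoders and $\Delta_{SSC}>0$,
\[
\sup\frac{\Delta_K}{\Delta_{SSC}}=\Theta\Big(\frac{2^l}{\sqrt l\,\log K}\Big),
\]
with absolute constants. Without the two-level assumption, the supremum is larger by a factor of at most $O(\log l)$.
\end{Corollary}

\begin{Remark}
By Kleitman's theorem the full SSC scheme has $2^{(2+o(1))m}$ codebooks. Part (b) thus shows that pruning, even when adapted to the source, can asymptotically at most halve the exponent. For $l=7$ our source needs more than $10^6$ codebooks, and for $l=9$ more than $10^{21}$. By part (c), staying within a factor $t$ of $\Delta_{SSC}$ takes at least $2^{m/(6t)-4}$ codebooks. The schemes of \cite{VKG,CMS} use fewer than $2^{l+1}$ families, so SSC restricted to those families loses a factor $\Omega(2^l/l^{3/2})$.
\end{Remark}

\begin{Remark}
These factors concern the excess rate. Since $q$ is arbitrary, the gap in sum-rate can be any number of bits once $m>6\log K+24$. However, the entropies $H(Z_i)$ in our example are far larger than $\log q$, so the gap is a small fraction of the total sum-rate.
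\end{Remark}

\subsection{The Example}

Each source letter contains a symbol $Y$ that one randomly chosen decoder wants. A random family of other decoders can already compute $Y$ from the side reconstructions.

\begin{Example}\label{ex:main}
Let $\cR=\{\sN\subseteq\sL:\ l\in\sN,\ |\sN|=a+1\}$. This is a Sperner family of $m$ joint decoders. Fix an integer $\nu$, to be chosen later. The source $X$ has three independent parts:
\begin{itemize}
\item a \emph{state} $\Theta=(\cB,\sN_0)$, uniform over the pairs with $\sN_0\in\cR$ and $\cB\subseteq\cR\setminus\{\sN_0\}$, so that each state has probability $\lambda=1/(m2^{m-1})$;
\item a symbol $Y$, uniform on $\F_q$;
\item independent uniform vectors $S_{\sN,i}\in\F_q^\nu$, for $\sN\in\cR$ and $i\in\sN\setminus\{l\}$.
\end{itemize}
Define a key for each $\sN\in\cR$, and a list of masked copies of $Y$, by
\[
G_\sN=\sum_{t=1}^{\nu}\ \prod_{i\in\sN\setminus\{l\}}S_{\sN,i}(t),\qquad W=(Y+G_\sN)_{\sN\in\cB}.
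\]
For $i<l$, decoder $\{i\}$ reconstructs
\[
Z_i=\big(\Theta,\ W,\ (S_{\sN,i})_{\sN\in\cR:\,i\in\sN}\big),
\]
and $Z_l$ is constant. Decoder $\sN\in\cR$ reconstructs $Y_\sN=Y\cdot\mathbf 1\{\sN_0=\sN\}$. All these decoders have Hamming distortion with target $0$. The other decoders are unconstrained.
\end{Example}

For $\sN\in\cR$, the tuple $Z_\sN=(Z_i)_{i\in\sN}$ determines $\Theta$ and $G_\sN$. It therefore determines $Y$ whenever $\sN\in\cB$.

\begin{proof}[Proof of Theorem \ref{thm:lower}(a)]
The scheme is the delivery scheme of \cite{MN} written with bins. It works for every $\nu$.

\noindent\textbf{Codebook Generation:} For each $i<l$, use the variable $Z_i$ with family $\{\{i\}\}$, binned on description $i$ at rate $H(Z_i)$. For each non-empty $\cA\subseteq\cR$, use
\[
U_\cA=Y\cdot\mathbf 1\{\cB\cup\{\sN_0\}=\cA\}
\]
with family $\cA$, binned on description $l$ at rate $\lambda\log q$. There are $2^m+l-2$ codebooks, and the excess rate is $(2^m-1)\lambda\log q=\Delta^*$.

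\noindent\textbf{Covering Bounds:} Set every $s_k$ to $0$. Then \eqref{eq:cov} holds.

\noindent\textbf{Packing Bounds:} They are immediate at the side decoders. A decoder $\sN\in\cA$ decodes $Z_\sN$, and this determines $U_\cA$ unless $\Theta=(\cA\setminus\{\sN\},\sN)$. Hence $H(U_\cA|Z_\sN)\le\lambda\log q$, and \eqref{eq:pack} follows by subadditivity.

\noindent\textbf{Decoding:} Decoder $\sN\in\cR$ reads $\Theta$. It outputs $U_{\cB\cup\{\sN\}}$ if $\sN_0=\sN$, and $0$ otherwise.
\end{proof}

\subsection{The Converse}

The first two lemmas hold for every scheme and every problem with lossless side decoders. For a given scheme put
\[
e_i=\sum_k\rho_{k,i}-I(Z_i;U_{\sK_{\{i\}}}).
\]
By Fano's inequality, the mutual information tends to $H(Z_i)$ as the distortion at decoder $\{i\}$ tends to $0$. So $\sum_ie_i$ is the excess rate in the limit. The first lemma says that rates $e_i$ suffice once each decoder $\sN$ is given $Z_\sN$.

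\begin{Lemma}\label{lem:side}
There are numbers $\rho'_{k,i}\ge0$ with $\sum_k\rho'_{k,i}\le e_i$ for all $i$, such that for every decoder $\sN$ and every $\sT\subseteq\sK_\sN$,
\begin{equation}\label{eq:side}
H(U_\sT|U_{\sK_\sN\setminus\sT},Z_\sN)\le\sum_{k\in\sT}\Big(s_k+\sum_{i\in\sN}\rho'_{k,i}\Big).
\end{equation}
\end{Lemma}
\begin{proof}
See Appendix \ref{ap:side}.
\end{proof}

Given a family $\cR$ of decoders, let $\cA_k=\{\sN\in\cR:k\in\sK_\sN\}$ consist of those that decode codebook $k$. For the rest of this section we ignore codebooks with $\cA_k=\emptyset$ and number the others so that $|\cA_1|\ge|\cA_2|\ge\cdots$. The \emph{view} of $\sN$ before codebook $k$ is
\[
V_{k,\sN}=\big(Z_\sN,\ U_{\sK_\sN\cap[1,k-1]}\big).
\]
The next lemma eliminates the codebook and bin rates. It charges each codebook the average amount that its decoders learn from it.

\begin{Lemma}\label{lem:charge}
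$\displaystyle\sum_{i\in\sL}e_i\ \ge\ \sum_k\frac1{|\cA_k|}\sum_{\sN\in\cA_k}I\big(U_k;X,U_{[1,k-1]}\,\big|\,V_{k,\sN}\big).$
\end{Lemma}
\begin{proof}
See Appendix \ref{ap:charge}.
\end{proof}

We now return to Example \ref{ex:main} and fix a state $\theta=(\cB,\sN_0)$. The decoders in $\cR\setminus\cB$ typically hold all the vectors $S_{\sN,i}$ between them, so together they know $Y$. They nevertheless cannot find $Y$ with little communication.

\begin{Definition}
In a \emph{discussion}, decoders from $\cR\setminus\cB$ make public announcements in a fixed order, possibly several times each. An announcement by $\sN$ is a function of $Z_\sN$, the earlier announcements, and public randomness independent of $X$. The last announcement is a guess $\hat Y\in\F_q$.
\end{Definition}

\begin{Lemma}\label{lem:leak}
If the sequence of announcements takes values in a set of size $\tau$, then
\[
P(\hat Y=Y\,|\,\Theta=\theta)\le\frac1q+\tau q^m\epsilon_\nu,\qquad\text{where }\epsilon_\nu=(1-2^{1-a})^{\nu/2^a}.
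\]
\end{Lemma}
\begin{proof}
This is the argument of \cite{BNS,KMS}. Appendix \ref{ap:leak} gives it for our source.
\end{proof}

For $\sN\in\cA_k$, let
\[
c_{k,\sN}(\theta)=I\big(U_k;X,U_{[1,k-1]}\,\big|\,V_{k,\sN},\Theta=\theta\big).
\]
For $\cA_k\not\subseteq\cB$, let $\mu_k(\theta)=\min_{\sN\in\cA_k\setminus\cB}c_{k,\sN}(\theta)$. The following lemma is the main step. It shows that the decoders outside $\cB$ pay for all of $Y$, even if each codebook is charged only to the one among them that pays least for it.

\begin{Lemma}\label{lem:key}
Given $l$, $q$, $\delta>0$ and $\Gamma<\infty$, there are $\eta>0$ and $\nu$ such that the following holds in Example \ref{ex:main}. Consider any scheme with at most $K_0$ codebooks and any state $\theta=(\cB,\sN_0)$. Suppose that all $c_{k,\sN}(\theta)\le\Gamma$ and that $P(g_{\sN_0}(U_{\sK_{\sN_0}})\ne Y\,|\,\Theta=\theta)\le\eta$. Then
\begin{align}
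\sum_{k:\,\cA_k\not\subseteq\cB}\mu_k(\theta)&\ge\log q-\delta,\label{eq:key1}\\
\sum_{k\in\sK_{\sN_0}}c_{k,\sN_0}(\theta)&\ge\log q-\delta.\label{eq:key2}
\end{align}
\end{Lemma}
\begin{proof}
See Appendix \ref{ap:key}.
\end{proof}

The length $\nu$ in this lemma does not depend on the alphabets of the $U_k$. This is what allows us to fix the source before the scheme is chosen.

\begin{proof}[Proof of Theorem \ref{thm:lower}(b) and (c)]
Put $\delta=m^{-2}2^{-m}\log q$ and $\Gamma=m^22^m\log q$, and take $\eta$ and $\nu$ from Lemma \ref{lem:key}. This fixes the source, independently of $K$.

\noindent\textbf{Step 1:} We bound the excess rate state by state. Both claims are trivial if $\Delta_K\ge2\log q$, so assume otherwise. Take a sequence of schemes with at most $K$ codebooks whose distortions tend to $0$ and for which $\limsup\sum_ie_i\le\Delta_K$. After merging, each has at most $K_0$ codebooks. Far enough along the sequence, $\sum_ie_i\le2\log q$ and all distortions are at most $\lambda\eta$. It suffices to bound $\sum_ie_i$ from below, uniformly over such schemes.

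Every view determines $\Theta$. Lemma \ref{lem:charge} therefore gives
\begin{equation}\label{eq:avg}
\sum_ie_i\ge\E\,C(\Theta),\qquad\text{where }C(\theta)=\sum_k\frac1{|\cA_k|}\sum_{\sN\in\cA_k}c_{k,\sN}(\theta).
\end{equation}
In particular $c_{k,\sN}(\theta)\le(2m/\lambda)\log q=\Gamma$. The error probability in each state is at most $\eta$, so Lemma \ref{lem:key} applies in every state. Write $\phi_k(\cB)=|\cA_k\setminus\cB|/|\cA_k|$. Dropping the decoders in $\cB$ from $C(\theta)$, we obtain
\begin{equation}\label{eq:state}
C(\theta)\ge\sum_{k:\,\cA_k\not\subseteq\cB}\phi_k(\cB)\,\mu_k(\theta)+\frac1m\sum_{k\in\sK_{\sN_0}}\big(c_{k,\sN_0}(\theta)-\mu_k(\theta)\big).
\end{equation}
All terms on the right are non-negative.

\noindent\textbf{Step 2:} We prove (b). If $\cA_k\not\subseteq\cB$, then $\phi_k(\cB)\ge1/(|\cB|+1)$. By \eqref{eq:key1} and \eqref{eq:state}, every state satisfies
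\[
C(\theta)\ge\frac{\log q-\delta}{|\cB|+1}.
\]
Let $K<2^m-m-1$. Then some $\cA\subseteq\cR$ with $|\cA|\ge2$ differs from every $\cA_k$. Pick $\sN_0\in\cA$, put $\cB=\cA\setminus\{\sN_0\}$, and consider this state $\theta$.

Since $\cB\neq\emptyset$, the equality $\phi_k(\cB)=1/(|\cB|+1)$ holds only if $\cA_k$ consists of $\cB$ and one more decoder. For $k\in\sK_{\sN_0}$ this would mean $\cA_k=\cA$, which is excluded. Both fractions have denominators at most $m$, so for these $k$ we have $\phi_k(\cB)\ge1/(|\cB|+1)+m^{-2}$. Now \eqref{eq:state}, \eqref{eq:key1} and \eqref{eq:key2} give
\[
C(\theta)\ge\frac1{|\cB|+1}\sum_{k:\,\cA_k\not\subseteq\cB}\mu_k(\theta)+\frac1{m^2}\sum_{k\in\sK_{\sN_0}}c_{k,\sN_0}(\theta)\ge\Big(\frac1{|\cB|+1}+\frac1{m^2}\Big)(\log q-\delta).
\]
Grouping all states by the value of $\cB\cup\{\sN_0\}$ shows that $\sum_\theta1/(|\cB|+1)=2^m-1$. Hence
\[
\Delta_K\ge\lambda\,(2^m-1+m^{-2})(1-m^{-2}2^{-m})\log q>\lambda\,(2^m-1)\log q=\Delta^*.
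\]

\noindent\textbf{Step 3:} We prove (c). Put $\kappa=2\log K+8$, so that $8\le\kappa\le8K$. Call $\cB$ \emph{exceptional} if $0<\phi_k(\cB)\le1/\kappa$ for some $k$. This can happen only for a codebook with $|\cA_k|\ge\kappa$. If $\cB$ were a uniform subfamily of $\cR$, the binomial tail bound would show that each $k$ makes $\cB$ exceptional with probability at most
\[
2^{-|\cA_k|(1-h_b(1/\kappa))}\le2^{-\kappa(1-h_b(1/\kappa))}\le\mathrm{e}\,\kappa\,2^{-\kappa}.
\]
Under the source distribution, each value of $\cB$ has probability at most $m\lambda=2\cdot2^{-m}$. So $\cB$ is exceptional with probability at most
\[
2K\mathrm{e}\,\kappa\,2^{-\kappa}=\frac{\mathrm{e}\,\kappa}{128K}\le\frac{\mathrm{e}}{16}<0.17.
\]
In all other states, \eqref{eq:key1} and \eqref{eq:state} give $C(\theta)\ge(\log q-\delta)/\kappa$. Since $\delta\le\frac1{16}\log q$, we conclude from \eqref{eq:avg} that
\[
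\Delta_K\ge0.83\cdot\frac{15}{16}\cdot\frac{\log q}{\kappa}\ge\frac{2\log q}{3\kappa}=\frac{\log q}{3\log K+12}.
\]
The last sentence of the theorem follows, because $\Delta_{SSC}=\Delta_{K_0}$ and $\Delta_{SSC}\le\frac2m\log q$.
\end{proof}

\begin{Remark}
On this source, $\Delta^*$ is within a factor $2$ of the excess rate of the best code of any kind. Indeed, let $M_i$ be the messages of a sequence of codes with vanishing distortions, and let $\sN\in\cR$. Fano's inequality gives $H(M_i|Z_i^n)\le n(R_i-H(Z_i))+o(n)$ and $nH(Y_\sN|Z_\sN)\le\sum_iH(M_i|Z_i^n)+o(n)$. By \eqref{eq:guess} below, $H(Y_\sN|Z_\sN)\ge(\log q-\delta)/m\ge\Delta^*/2$.
\end{Remark}

\section{Coding with Fewer Codebooks}
\label{sec:upper}

To save codebooks, we send the side reconstructions once and split the joint decoders into groups. Each group is served by its own copy of the given scheme. Within a group many codebooks have the same decoders and can be merged. By Lemma \ref{lem:side}, each copy costs only the excess rate.

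\begin{proof}[Proof of Theorem \ref{thm:upper}]
By the theorems of Sperner and Dilworth, the constrained joint decoders can be partitioned into $w\le\binom la\le2m$ chains. Each chain has at most $l-1$ members. Let $t=\lfloor\log K/(2\log l)\rfloor$, which is at least $1$. Divide the chains into $J=\lceil w/t\rceil$ groups of at most $t$ chains, and let $\cG_j$ be the family of decoders in group $j$. Take any scheme, and let $\rho'_{k,i}$ be given by Lemma \ref{lem:side}.

\noindent\textbf{Codebook Generation:} For each $i$, use $Z_i$ with family $\{\{i\}\}$, parameter $s=0$, and bin rate $H(Z_i)$ on description $i$. Let $U^{(1)},\dots,U^{(J)}$ be copies of the whole tuple $(U_k)_k$, conditionally independent given $X$. Give $U^{(j)}_k$ the parameters $s_k$ and $\rho'_{k,i}$. Its family consists of the minimal members of $\{\sN\in\cG_j:k\in\sK_\sN\}$, and we discard it if there are none.

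\noindent\textbf{Covering Bounds:} They hold within each copy, and they add across copies by conditional independence.

\noindent\textbf{Packing Bounds:} A side decoder $\{i\}$ decodes only $Z_i$, so its bound holds. A decoder $\sN\in\cG_j$ decodes $Z_\sN$, and it decodes $U_k^{(j)}$ exactly when $k\in\sK_\sN$. Any codebook whose family has $\sN$ as a member belongs to copy $j$. So \eqref{eq:pack} follows from \eqref{eq:side}, since further conditioning cannot increase entropy. No other decoder is a member of any family.

\noindent\textbf{Decoding:} Decoder $\{i\}$ outputs $Z_i$. Decoder $\sN\in\cG_j$ applies $g_\sN$ to copy $j$, so its distortion is unchanged.

A Sperner family inside $\cG_j$ has at most one member in each chain. There are thus at most $l^t\le\sqrt K$ such families. After merging, the number of codebooks is at most $l+w\sqrt K\le2^l\sqrt K\le K$. The rate of description $i$ is at most $H(Z_i)+Je_i$.

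Applying this construction to a sequence of schemes that approaches $\Delta_{SSC}$ gives $\Delta_K\le J\Delta_{SSC}$. Since $t\ge\log K/(4\log l)$, we have $J\le1+8m\log l/\log K$.

In a two-level problem each chain is a single decoder, and $l^t$ is replaced by $2^t$. Taking $t=\lfloor\frac12\log K\rfloor$ then gives $J\le1+8m/\log K$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The SSC scheme cannot be reduced to exponentially many codebooks, even if they are selected for the source and a polynomial factor in excess rate is tolerated. For two-level problems with lossless side decoders and $4^l\le K\le2^m$, the worst-case factor lost with $K$ codebooks has order $2^l/(\sqrt l\log K)$.

The lower bounds also apply to the independent coset codes of \cite[Section 6.1]{SP}, whose constraints are \eqref{eq:cov} and \eqref{eq:pack} after a change of variables. They do not cover the sum codebooks in the later stages of \cite{SP} and in \cite{QLC}, which need not satisfy \eqref{eq:cov} jointly with their summands. Nor do they cover auxiliary variables defined on blocks of source letters. It remains open whether sum codebooks can reduce the count, and whether a doubly exponential number is needed to come within a constant factor of the total sum-rate.

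\appendix
\section{Proofs for Section \ref{sec:lower}}

\subsection{Proof of Lemma \ref{lem:side}}\label{ap:side}

\textbf{Step 1:} We define $\rho'$ by extending $s$ to a base of a polymatroid \cite{Edmonds}. Fix $i$ and write $\sK=\sK_{\{i\}}$. For $\sT\subseteq\sK$ let $h(\sT)=H(U_\sT|Z_i)$. By \eqref{eq:cov}, $s(\sT)\le h(\sT)$.

Choose $(b_k)_{k\in\sK}$ coordinatewise maximal subject to $b_k\ge s_k$ and $b(\sT)\le h(\sT)$ for all $\sT\subseteq\sK$. By maximality, each $k$ lies in a set on which $b=h$. Such sets are closed under union because $h$ is submodular. Hence $b(\sK)=h(\sK)$.

Put $\rho'_{k,i}=b_k-s_k$ for $k\in\sK$, and $\rho'_{k,i}=\rho_{k,i}$ otherwise. The bound \eqref{eq:pack} at decoder $\{i\}$ with $\sT=\sK$ gives
\[
\sum_{k\in\sK}\rho'_{k,i}=H(U_\sK)-s(\sK)-I(Z_i;U_\sK)\le\sum_{k\in\sK}\rho_{k,i}-I(Z_i;U_\sK).
\]
Thus $\sum_k\rho'_{k,i}\le e_i$.

\noindent\textbf{Step 2:} We prove \eqref{eq:side} when $\sN\in\cM_k$ for all $k\in\sT$. For $\sN=\{i\}$, its left side is
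\[
h(\sK)-h(\sK\setminus\sT)\le b(\sK)-b(\sK\setminus\sT)=b(\sT),
\]
and $b(\sT)$ is its right side. For $|\sN|\ge2$, no $k\in\sT$ is decoded by a side decoder $\{i\}\subset\sN$, because $\cM_k$ is a Sperner family. So $\rho'_{k,i}=\rho_{k,i}$ for $k\in\sT$ and $i\in\sN$, and \eqref{eq:side} follows from \eqref{eq:pack}.

\noindent\textbf{Step 3:} Let $\sT\subseteq\sK_\sN$ be arbitrary. List the non-empty subsets of $\sN$ in order of non-decreasing size. Let $\sT_{\sN'}$ consist of those $k\in\sT$ for which $\sN'$ is the first set in the list that decodes $k$. Then $\sN'\in\cM_k$ for every $k\in\sT_{\sN'}$. Every element of $\sK_{\sN'}\setminus\sT_{\sN'}$ lies either in $\sK_\sN\setminus\sT$ or in an earlier part of $\sT$. The chain rule therefore gives
\[
H(U_\sT|U_{\sK_\sN\setminus\sT},Z_\sN)\le\sum_{\sN'}H(U_{\sT_{\sN'}}|U_{\sK_{\sN'}\setminus\sT_{\sN'}},Z_{\sN'}).
\]
Apply Step 2 to each term and use $\rho'_{k,i}\ge0$. \qed

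\subsection{Proof of Lemma \ref{lem:charge}}\label{ap:charge}

The proof is a weighted form of the chain-rule argument for Shearer's inequality \cite{CGFS}. Put $\rho'_k=\sum_{i\in\sL}\rho'_{k,i}$. For $\sN\in\cR$ and an index $j$, apply \eqref{eq:side} to $\sT=\{k\in\sK_\sN:k\ge j\}$. By the chain rule,
\[
\sum_{k\in\sK_\sN,\ k\ge j}H(U_k|V_{k,\sN})\le\sum_{k\in\sK_\sN,\ k\ge j}(s_k+\rho'_k).
\]
Multiply this by $1/|\cA_1|$ if $j=1$, and by $1/|\cA_j|-1/|\cA_{j-1}|$ if $j>1$. These weights are non-negative by the choice of numbering. Summing over $j$ and $\sN$ gives
\[
\sum_k\frac1{|\cA_k|}\sum_{\sN\in\cA_k}H(U_k|V_{k,\sN})\le\sum_k(s_k+\rho'_k)\le\sum_kH(U_k|X,U_{[1,k-1]})+\sum_ie_i.
\]
The last step uses \eqref{eq:cov} and Lemma \ref{lem:side}. Since $V_{k,\sN}$ is a function of $(X,U_{[1,k-1]})$,
\[
H(U_k|V_{k,\sN})-H(U_k|X,U_{[1,k-1]})=I(U_k;X,U_{[1,k-1]}|V_{k,\sN}).
\]
The lemma follows. \qed

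\subsection{Proof of Lemma \ref{lem:leak}}\label{ap:leak}

Condition on $\Theta=\theta$ and on the public randomness. Let $S$ denote all the vectors $S_{\sN,i}$. For $w\in\F_q^\cB$, let $\pi(w,S)$ be the sequence of announcements when $w$ is used in place of $W$. The announcement functions are extended arbitrarily to inputs that do not occur. Let $y_\pi$ be the guess contained in a sequence $\pi$. Since $Y$ is uniform and independent of $S$,
\[
P(\hat Y=Y)=\frac1q\sum_{w,\pi}P\big(\pi(w,S)=\pi,\ G_\sN=w_\sN-y_\pi\text{ for all }\sN\in\cB\big).
\]
With $\omega$ a primitive complex $q$th root of unity, this equals
\begin{equation}\label{eq:fourier}
\frac1{q^{|\cB|+1}}\sum_{w,\pi}\ \sum_{\alpha\in\F_q^\cB}\E\Big[\mathbf 1\{\pi(w,S)=\pi\}\ \omega^{\sum_{\sN\in\cB}\alpha_\sN(G_\sN-w_\sN+y_\pi)}\Big].
\end{equation}
The terms with $\alpha=0$ contribute $1/q$.

For $\alpha\ne0$, choose $\sN'\in\cB$ with $\beta:=\alpha_{\sN'}\ne0$. Fix all vectors except the $a$ vectors $S_{\sN',i}$, and rename these $S_1,\dots,S_a$. Every speaker $\sN$ lies in $\cR$ and differs from $\sN'$. It therefore misses an element of $\sN'\setminus\{l\}$, and does not see one of $S_1,\dots,S_a$. For fixed $w$ and $\pi$, the indicator in \eqref{eq:fourier} is thus a product $f_1\cdots f_a$, where $f_j$ is $\{0,1\}$-valued and does not depend on $S_j$.

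Apply the Cauchy--Schwarz inequality $a$ times. The $j$th application introduces an independent copy $S'_j$ of $S_j$ and removes the factors that come from $f_j$. This gives
\[
\Big|\E\big[f_1\cdots f_a\,\omega^{\beta G_{\sN'}}\big]\Big|^{2^a}\le\E\,\omega^{\beta\sum_t\prod_j(S_j(t)-S'_j(t))}=\big(1-(1-1/q)^{a-1}\big)^\nu\le\epsilon_\nu^{2^a}.
\]
The equality holds because, for independent uniform $u_j\in\F_q$, the mean of $\omega^{\beta u_1\cdots u_a}$ is the probability that $u_1\cdots u_{a-1}=0$.

Each expectation in \eqref{eq:fourier} with $\alpha\ne0$ therefore has modulus at most $\epsilon_\nu$. There are at most $\tau q^{2|\cB|}$ of them, so they contribute at most $\tau q^m\epsilon_\nu$. \qed

\subsection{Proof of Lemma \ref{lem:key}}\label{ap:key}

We compare the true distribution with one in which each $U_k$ is generated by a decoder outside $\cB$. The divergence between the two is at most $\sum_k\mu_k(\theta)$. We then show that the second distribution can be simulated by a short discussion, on an event that is likely under the first. By Lemma \ref{lem:leak}, this forces the divergence to be large.

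\noindent\textbf{Step 1:} We choose the constants. Take $\eta\in(0,1/8)$ so small that
\begin{align}
(1-2\eta)\log\frac1{1/q+2\eta}-h_b(2\eta)&\ge\log q-\delta,\label{eq:eta1}\\
\log\frac1{1/q+\eta}-h_b(\eta)-\eta\log q&\ge\log q-\delta.\label{eq:eta2}
\end{align}
Then choose $\gamma>1$, an integer $M$, and $\nu$, in this order, so that
\begin{equation}\label{eq:const}
K_0\Big(\frac1\gamma+\frac{m(\Gamma+1)}{\log\gamma}\Big)\le\eta,\qquad K_0\Big(\mathrm{e}^{-\gamma}+\frac{m\gamma^3}M\Big)\le\eta,\qquad M^{K_0}q^{m+1}\epsilon_\nu\le\eta.
\end{equation}
These choices depend only on $l$, $q$, $\delta$ and $\Gamma$. From now on everything is conditioned on $\Theta=\theta$, and we omit $\theta$ from the notation.

\noindent\textbf{Step 2:} We prove \eqref{eq:key2}. A single guess by $\sN_0$ is a discussion with $\tau=q$. By Lemma \ref{lem:leak}, no function of $Z_{\sN_0}$ equals $Y$ with probability above $1/q+\eta$. Jensen's inequality gives
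\begin{equation}\label{eq:guess}
H(Y|Z_{\sN_0})\ge-\log\E\max_yP(y|Z_{\sN_0})\ge\log\frac1{1/q+\eta}\ge\log q-\delta.
\end{equation}
By the chain rule and Fano's inequality,
\[
\sum_{k\in\sK_{\sN_0}}c_{k,\sN_0}\ge I(U_{\sK_{\sN_0}};X|Z_{\sN_0})\ge H(Y|Z_{\sN_0})-h_b(\eta)-\eta\log q.
\]
The middle bound in \eqref{eq:guess} and \eqref{eq:eta2} now give \eqref{eq:key2}.

\noindent\textbf{Step 3:} We define the comparison distribution. Let $\sF=\{k:\cA_k\not\subseteq\cB\}$. A decoder in $\cR\setminus\cB$ decodes only codebooks in $\sF$. For $k\in\sF$, let $\sN_k\in\cA_k\setminus\cB$ attain the minimum that defines $\mu_k$.

Let $P$ be the law of $(X,U_\sF)$, and let $P_k$ be the conditional law of $U_k$ given $(X,U_{\sF\cap[1,k-1]})$. For $\sN\in\cA_k\setminus\cB$, let $p_{k,\sN}$ be the conditional law of $U_k$ given $V_{k,\sN}$. On views of probability zero, let $p_{k,\sN}$ be any distribution. We regard these conditional probabilities as functions of $(x,u_\sF)$. Since $V_{k,\sN}$ is a function of $(X,U_{\sF\cap[1,k-1]})$,
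\begin{equation}\label{eq:llr}
\E_P\log\frac{P_k}{p_{k,\sN}}=I(U_k;X,U_{\sF\cap[1,k-1]}|V_{k,\sN})\le c_{k,\sN}.
\end{equation}
Define the probability distribution $Q(x,u_\sF)=P(x)\prod_{k\in\sF}p_{k,\sN_k}$. By \eqref{eq:llr},
\begin{equation}\label{eq:div}
D(P\|Q)\le\sum_{k\in\sF}\mu_k.
\end{equation}
Let $\Omega$ be the set of $(x,u_\sF)$ for which $g_{\sN_0}(u_{\sK_{\sN_0}})=y$ and
\[
p_{k,\sN_k}\le\gamma^2p_{k,\sN}\qquad\text{for all }k\in\sF\text{ and }\sN\in\cA_k\setminus\cB.
\]

\noindent\textbf{Step 4:} We show that $P(\Omega)\ge1-2\eta$. For every $\sN\in\cA_k\setminus\cB$ we have $\E_P[p_{k,\sN}/P_k]\le1$. Markov's inequality gives $P(p_{k,\sN_k}>\gamma P_k)\le1/\gamma$.

Since $\log z\le z$, the same bound shows that the negative part of $\log(P_k/p_{k,\sN})$ has mean at most $1$. By \eqref{eq:llr}, the positive part then has mean at most $\Gamma+1$. Hence
\[
P(P_k>\gamma p_{k,\sN})\le\frac{\Gamma+1}{\log\gamma}.
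\]
By \eqref{eq:const}, the union of all these events has probability at most $\eta$. A reconstruction error at $\sN_0$ has probability at most $\eta$ by assumption. This proves the claim.

\noindent\textbf{Step 5:} We show that $Q(\Omega)\le1/q+2\eta$. We sample with exponential variables, as in \cite{LEG}, and identify the samples by hashing, as in \cite{BR}. For each $k\in\sF$ and each letter $u$ of the alphabet of $U_k$, the public randomness contains a unit-mean exponential variable $\xi_{k,u}$ and a uniform label in $[1,M]$. All of these are independent.

We first define an ideal sequence $U^*_\sF$. In increasing order of $k$, let $U^*_k$ be the letter $u$ that minimizes
\[
\xi_{k,u}\big/p_{k,\sN_k}(u|V^*_{k,\sN_k}),
\]
where the views $V^*$ are computed from $X$ and the earlier terms of $U^*$. Call the minimum $T_k$. Given $X$ and the earlier rounds, $U_k^*$ has law $p_{k,\sN_k}(\cdot|V^*_{k,\sN_k})$ and $T_k$ is exponential with mean $1$. Thus $(X,U^*_\sF)$ has law $Q$.

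For $\sN\in\cA_k\setminus\cB$, define the list
\[
\Lambda_{k,\sN}=\{u:\ \xi_{k,u}\le\gamma^3p_{k,\sN}(u|V^*_{k,\sN})\}.
\]
The view $V^*_{k,\sN}$ is independent of the variables $\xi_{k,u}$, so $\E|\Lambda_{k,\sN}|\le\gamma^3$.

Say that a \emph{failure} occurs if some $T_k$ exceeds $\gamma$, or if some $\Lambda_{k,\sN}$ contains a letter other than $U_k^*$ with the same label as $U_k^*$. The labels are independent of the ideal sequence and of the lists. The probability of failure is therefore at most $K_0(\mathrm{e}^{-\gamma}+m\gamma^3/M)\le\eta$.

Now consider the following discussion. Each $\sN\in\cR\setminus\cB$ keeps estimates of the $U_k^*$ with $k\in\sK_\sN$, and computes its views from these estimates and $Z_\sN$. The rounds $k\in\sF$ are run in increasing order.
\begin{itemize}
\item Decoder $\sN_k$ computes the minimizer using its own view. It takes this letter as its estimate and announces the label.
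\item Every other $\sN\in\cA_k\setminus\cB$ forms its list using its own view. Its estimate is the first letter in the list with the announced label, or a fixed letter if there is none.
\end{itemize}
At the end, $\sN_0$ applies $g_{\sN_0}$ to its estimates and announces the result as $\hat Y$. There are at most $M^{K_0}q$ sequences of announcements. By Lemma \ref{lem:leak} and \eqref{eq:const}, $\hat Y=Y$ has probability at most $1/q+\eta$.

Suppose that $(X,U^*_\sF)\in\Omega$ and that no failure occurs. For each $k\in\sF$ and $\sN\in\cA_k\setminus\cB$,
\[
\xi_{k,U_k^*}=T_k\,p_{k,\sN_k}(U_k^*|V^*_{k,\sN_k})\le\gamma^3p_{k,\sN}(U_k^*|V^*_{k,\sN}).
\]
So $U_k^*$ lies in $\Lambda_{k,\sN}$, and it is the only letter there with its label. By induction on $k$, all estimates agree with the ideal sequence, and hence $\hat Y=Y$. It follows that $Q(\Omega)\le1/q+2\eta$.

\noindent\textbf{Step 6:} Apply the data processing inequality to the indicator of $\Omega$. Steps 4 and 5 and \eqref{eq:eta1} give
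\[
D(P\|Q)\ge P(\Omega)\log\frac1{Q(\Omega)}-h_b(P(\Omega))\ge\log q-\delta.
\]
Together with \eqref{eq:div}, this proves \eqref{eq:key1}. \qed

\end{document}
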